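# Which Minimizer Does Noisy Distributed Gradient Descent Choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed step-size noisy distributed gradient descent is known to approach some local minimizer of a sum of non-convex functions. We determine which minimizers it occupies in the long run. With Gaussian perturbations, the stationary law of the network average is asymptotically the Gibbs law of the sum, reweighted by the exponential of the electrical energy of the local gradients on the communication graph. The reweighting persists as the step-size $\alpha$ tends to zero, and it favors the minimizers at which the agents disagree most. The total variation error is $O(\alpha^{1-\delta})$ for every $\delta>0$, the exponent $1$ cannot be exceeded, and the critical points may be arbitrarily degenerate. In an example, exchanging two agents on a ring changes the limiting probability of a global minimizer from $0.986$ to less than $0.001$.

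## I. Introduction

Suppose that $m\ge2$ agents on a connected graph cooperate to solve

$$\min_{x\in\mathbb R^n}f(x),\qquad f=\sum_{i=1}^m f_i,$$

where the possibly non-convex function $f_i$ is private to agent $i$. In distributed gradient descent (DGD) [2], each agent averages its neighbors' iterates using a mixing matrix $W$ and takes a local gradient step of size $\alpha$. The method is gradient descent on a penalized objective [3], [4], and it avoids strict saddle points from almost every initialization [5]. Qin, Cantoni and Pu [1] study noisy DGD (NDGD), in which the agents perturb their gradients. Under regularity conditions, they bound the distance from each agent to the set of local minimizers of $f$.

This leaves open which minimizer NDGD prefers, and whether the answer depends only on $f$. For distributed annealing, with diminishing steps, it does: the limit law in [6] is the zero-temperature Gibbs law of $f$ described by Hwang [7]. For a fixed step-size, Versini, Mangold and Dieuleveut [8] expand the stationary bias around a unique minimizer. There, heterogeneity and topology contribute a term of order $\alpha$. Decentralization has also been related to a preference for flat minima [9].

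Comparing different wells requires finer estimates. The closest result is that of Azizian, Iutzeler, Malick and Mertikopoulos [10] for centralized stochastic gradient descent. They allow general noise, assume finitely many critical components, and determine the stationary masses up to factors $e^{\varepsilon/\alpha}$. This does not distinguish wells of equal energy. Exact prefactors are known for non-reversible diffusions in a non-degenerate double well; see [11]. Finite-time diffusion approximations do not transfer such results to the algorithm, because equilibration is exponentially slow [10].

The main contribution of this paper is the stationary density of NDGD up to a factor $1+o(1)$, with no strict-saddle or non-degeneracy assumption. For noise variance $\sigma^2$, the network multiplies the Gibbs weight of a point $x$ by $e^{D(x)/\sigma^2}$, where

$$D(x):=\sum_{i,j=1}^m\big[(I-W)^{+}\big]_{ij}\,\nabla f_i(x)\cdot\nabla f_j(x).\tag{1}$$

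This factor survives because $\alpha$ plays two roles in NDGD. Imperfect consensus lowers the penalized objective by about $\alpha D/2$, while the noise sets the temperature to $\alpha\sigma^2/2$. Their ratio does not depend on $\alpha$.

### A. Notation

The Euclidean norm is $|\cdot|$, the pseudoinverse is $(\cdot)^+$, and $\operatorname{osc}=\sup-\inf$. Bold vectors belong to $(\mathbb R^n)^m$. We decompose them as

$$\mathbf x=\mathbf 1\otimes\bar x+\alpha\mathbf v,$$

where $\bar x$ is the average of the blocks. Thus $\mathbf v=\mathbf v(\mathbf x)$ lies in the subspace $\mathcal H$ of vectors whose blocks sum to zero. Put

$$V=\frac{|\bar x|^2}{\alpha}+|\mathbf v|^2,\qquad \Gamma=1+|\bar x|^2+|\mathbf v|^2,$$

$$\mathcal R_M=\{\mathbf x:\ \bar x\in[-M,M]^n,\ |\mathbf v|\le M\alpha^{-1/2}\}.$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem and on fixed parameters such as $M$, but never on $\alpha$. All statements concern sufficiently small $\alpha$.

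## II. Problem Setup and Supporting Results

We first state the assumptions and show that NDGD is nearly reversible with respect to an explicit density (Lemmas II.1–II.3). We then establish a geometric result (Theorem II.1), which will limit how far the errors in reversibility can accumulate.

### A. Problem Setup

**Assumption II.1 (Smoothness).** Each $f_i$ has globally Lipschitz gradient and Hessian. The sum $f$ is $C^\infty$.

**Assumption II.2 (Dissipativity).** For all $x$, $\ x\cdot\nabla f(x)\ge c|x|^2-C$.

**Assumption II.3 (Network).** As in [1], $W$ is symmetric, doubly stochastic and strictly diagonally dominant, with a connected graph. Its eigenvalues therefore satisfy $1>\lambda_2\ge\dots\ge\lambda_m>0$.

**Assumption II.4 (Noise).** The perturbations $\xi_i^k$ are independent $N(0,\sigma^2I_n)$ vectors, with $\sigma>0$ fixed.

Write $\mathbf W=W\otimes I_n$, $\mathbf L=I-\mathbf W$, and

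$$F(\mathbf x)=\sum_if_i(x_i),\qquad Q_\alpha(\mathbf x)=F(\mathbf x)+\frac{\mathbf x\cdot\mathbf L\mathbf x}{2\alpha},\qquad G(\mathbf x)=\mathbf x-\alpha\nabla Q_\alpha(\mathbf x).$$

NDGD is the Markov chain $\mathbf x^{k+1}=G(\mathbf x^k)-\alpha\boldsymbol\xi^k$. Let $p$ be its transition density and $P$ its transition operator. The candidate for its unnormalized stationary density is

$$\mu_\alpha=\exp\Big(-\frac{2Q_\alpha}{\alpha\sigma^2}+\frac{|\nabla Q_\alpha|^2}{2\sigma^2}\Big).\tag{2}$$

Dividing the iterates by $\sigma$ and replacing $f_i$ by $\sigma^{-2}f_i(\sigma\,\cdot)$ reduces everything to $\sigma=1$. We use this normalization in the rest of this section and in Section IV.

### B. Approximate Reversibility

**Lemma II.1.** *Let $\mathbf g=\nabla F(\mathbf 1\otimes\bar x)$ and $\mathbf w=\mathbf v+\mathbf L^+\mathbf g$. Then*

$$\log\mu_\alpha=-\frac{2f(\bar x)}\alpha+D(\bar x)+\frac{|\nabla f(\bar x)|^2}{2m}-\frac12\mathbf w\cdot(I-\mathbf W^2)\mathbf w+O(\alpha\Gamma).\tag{3}$$

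*Moreover, $|\nabla Q_\alpha|^2\le C\Gamma$ and $-C/\alpha-CV\le\log\mu_\alpha\le C/\alpha-cV$.*

*Proof.* Since $D(\bar x)=\mathbf g\cdot\mathbf L^+\mathbf g$, Taylor expansion and completion of the square give

$$\frac{2Q_\alpha}\alpha=\frac{2f(\bar x)}\alpha-D(\bar x)+\mathbf w\cdot\mathbf L\mathbf w+O(\alpha|\mathbf v|^2),$$

$$\nabla Q_\alpha=\frac{\mathbf 1\otimes\nabla f(\bar x)}m+\mathbf L\mathbf w+O(\alpha|\mathbf v|).$$

Now (3) follows from $2\mathbf L-\mathbf L^2=I-\mathbf W^2$. This matrix is positive definite on $\mathcal H$. The remaining bounds follow from $|\mathbf g|\le C(1+|\bar x|)$ and $c|x|^2-C\le f(x)\le C(1+|x|^2)$. ∎

The next identity is familiar from Metropolized Langevin schemes; see, e.g., [12]. What matters here is that the stiff consensus penalty cancels exactly.

**Lemma II.2.** *The function*

$$r(\mathbf x,\mathbf y):=\log\frac{\mu_\alpha(\mathbf y)p(\mathbf y,\mathbf x)}{\mu_\alpha(\mathbf x)p(\mathbf x,\mathbf y)}$$

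*satisfies $|r|\le C|\mathbf y-\mathbf x|^3/\alpha$ and $|\nabla r|\le C|\mathbf y-\mathbf x|^2/\alpha$.*

*Proof.* Expanding the two Gaussian densities gives

$$\alpha r=(\mathbf y-\mathbf x)\cdot\big(\nabla Q_\alpha(\mathbf x)+\nabla Q_\alpha(\mathbf y)\big)-2\big(Q_\alpha(\mathbf y)-Q_\alpha(\mathbf x)\big).$$

The right side vanishes for quadratic functions, so $Q_\alpha$ can be replaced by $F$. Hence

$$\alpha\nabla_{\mathbf y}r=\nabla F(\mathbf x)-\nabla F(\mathbf y)-\nabla^2F(\mathbf y)(\mathbf x-\mathbf y)=O(|\mathbf y-\mathbf x|^2).$$

Both claims follow, because $r$ is antisymmetric and vanishes on the diagonal. ∎

**Lemma II.3.** *NDGD converges in total variation, from every initialization, to a unique invariant law with a continuous density $0<\pi_\alpha\le\alpha^{-mn}$. With $c,C$ independent of $M$,*

$$\pi_\alpha(\mathcal R_M^c)\le e^{(C-cM^2)/\alpha}.\tag{4}$$

*Also, $\pi_\alpha\ge e^{-C_M/\alpha}$ on $\mathcal R_M$.*

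*Proof.* The average of $G(\mathbf x)$ is $\bar G=\bar x-\frac\alpha m\nabla f(\bar x)+O(\alpha^2|\mathbf v|)$, and $|\mathbf v(G)|\le\lambda_2|\mathbf v|+|\nabla F(\mathbf x)|$. Therefore

$$|\bar G|^2\le(1-c\alpha)|\bar x|^2+C\alpha+C\alpha^2|\mathbf v|^2,\qquad |\mathbf v(G)|^2\le(1-c)|\mathbf v|^2+C(1+|\bar x|^2).$$

Let $\Psi=\exp(c_1|\bar x|^2/\alpha+c_2|\mathbf v|^2)$. Gaussian integration yields

$$\log P\Psi\le C+\frac{c_1|\bar G|^2}{\alpha(1-2c_1\alpha/m)}+\frac{c_2|\mathbf v(G)|^2}{1-2c_2}.$$

Choosing first $c_1$ and then $c_2$ small, we obtain

$$P\Psi\le e^{C-c\Gamma}\Psi.\tag{5}$$

In particular, $P\Psi\le\Psi/2+e^{C/\alpha}$. By Harris' theorem [13], such a drift inequality for a coercive function, together with a positive continuous transition density, gives a unique invariant law, convergence in total variation, and $\pi_\alpha(\Psi)\le2e^{C/\alpha}$. Markov's inequality gives (4). Continuity, positivity and the upper bound follow from $\pi_\alpha=\pi_\alpha P$.

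For the lower bound, enlarge $M$ so that $\pi_\alpha(\mathcal R_M)\ge1/2$, and let $\mathbf x,\mathbf y\in\mathcal R_M$. Take balls of radius $\alpha$ around $\lceil1/\alpha\rceil$ equally spaced points from $\mathbf 1\otimes\bar x$ to $\mathbf 1\otimes\bar y$. Transitions between consecutive balls have density at least $c\alpha^{-mn}$. Those from $\mathbf x$ to the first ball, and from the last ball to $\mathbf y$, have density at least $e^{-C/\alpha}$. Integrate over the balls, and then over $\mathbf x$ against $\pi_\alpha$. ∎

### C. Nested Sets under a Gibbs Weight

Fix $\Omega=[-M,M]^n$. Put $\omega=e^{-2f/\alpha}$ and $\omega(A)=\int_A\omega$. Partition $\Omega$ into equal cubes, called *tiles*, of side $\alpha'\in[\alpha/2,\alpha]$. Write $q\sim q'$ if two tiles coincide or touch. On such a pair, $\omega$ varies by a bounded factor.

For measurable $A\subset\Omega$, let $a_q$ be the fraction of the volume of $q$ that lies in $A$, and define

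$$\operatorname{Per}(A)=\sum_{q\sim q'}\omega(q)\,a_q(1-a_{q'}),$$

where the sum is over ordered pairs. A pair of points separated by $A\setminus A'$ is separated by $A$ or by $A'$, so $\operatorname{Per}(A\setminus A')\le C(\operatorname{Per}A+\operatorname{Per}A')$. Any three tiles satisfy

$$a_q(1-a_{q''})\le a_q(1-a_{q'})+a_{q'}(1-a_{q''}).\tag{6}$$

It follows that, for each fixed $c>0$,

$$\alpha^{-n}\int_A\int_{\Omega\setminus A}\omega(x)e^{-c|x-y|^2/\alpha^2}\,dy\,dx\le C\operatorname{Per}(A).\tag{7}$$

Indeed, apply (6) along shortest chains of tiles. Along a chain of length $d$, the weight changes by a factor at most $e^{Cd}$, and each neighboring pair is used by at most $Cd^{2n}$ pairs of endpoints. The Gaussian factor makes the sum over $d$ converge.

We use the Yomdin–Gromov lemma [14] in its uniform form [15, §5]. The *complexity* of a semialgebraic set or map bounds the number and degrees of its defining polynomials, but not their coefficients.

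> For all $n,\varrho,d$ there is $C$ such that every semialgebraic $X\subset[0,1]^n$ of complexity at most $d$ is the union of the images of at most $C$ semialgebraic $C^\varrho$ maps $(0,1)^n\to X$, whose complexities and derivatives up to order $\varrho$ are bounded by $C$.

The idea of combining this lemma with Taylor approximation is Yomdin's.

**Lemma II.4.** *Given $\beta\in(0,1)$, there are $N\le\alpha^{-\beta}$ sets $\mathcal C_l\subset\Omega$, called cells, and numbers $\tau_l\ge1$ with the following properties.*

1. *The cells cover $\Omega$ up to volume $\alpha^{n+1}$, and $\operatorname{osc}_{\mathcal C_l}f\le C\alpha\tau_l$.*
2. *Among any $N+1$ nonnegative Lipschitz functions on $\Omega$ with disjoint positivity sets, there is one, $g$, such that*

$$\int_{\mathcal C_l}\omega g\le\frac C{\tau_l}\int_\Omega\omega|\nabla g|+\alpha\int_\Omega\omega g\qquad\text{for all }l.\tag{8}$$

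*Proof.* Fix an integer $k>5n/\beta$ and put $\eta=\alpha^{1/k}$. Divide $\Omega$ into $O(\eta^{-n})$ cubes of side at most $\eta$. On each, $f$ is within $C\alpha$ of a Taylor polynomial $\tilde f$ of degree less than $k$, with bounded coefficients. We work in one such cube.

A *piece of type $(a,b)$* is a semialgebraic subset $X$ of bounded complexity with

$$\operatorname{vol}X\le C\eta^a,\qquad\operatorname{osc}_X\tilde f\le C\eta^b.$$

Here $0\le a\le(n+2)k$ and $0\le b\le k$. The cube itself has type $(0,0)$. Pieces with $a=(n+2)k$ are discarded. We cover every other piece by $O(\eta^{-4n})$ cells and $O(1)$ pieces for which $a+b$ is larger by one.

*Charts.* Parametrize $X$ with $\varrho=k(n+2)^2+3$. For one of the maps $\Phi$, put $J=\det\Phi'$ and $\phi=\tilde f\circ\Phi$. Fibers of $\Phi$ have boundedly many components, so each point has boundedly many preimages with $J\ne0$. The area formula gives $\int|J|\le C\eta^a$.

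On a cube of side $h$, Taylor's theorem and equivalence of norms on polynomials give, for $j\le2$,

$$\|\nabla^j\psi\|_\infty\le C\big(h^{-n-j}\|\psi\|_{L^1}+h^{\varrho-1-j}\|\nabla^{\varrho-1}\psi\|_\infty\big).$$

Apply this with $h=\eta^{1/(n+2)}$ to $J$, and to $\phi$ minus one of its values. The second term is $O(\alpha^{n+2})$, so

$$|J|+|\nabla J|\le C\eta^{a-1},\qquad\|\nabla^2\phi\|\le C\eta^{b-1}.\tag{9}$$

*New pieces.* Let $Y_1$ consist of the points that satisfy $|J|<\eta^{a+1}$ or lie within $3\eta^3$ of the boundary of the unit cube. By (9), $\Phi(Y_1)$ is a piece of type $(a+1,b)$.

If $b<k$, let $Y_2=\{|\nabla\phi|<\eta^{b+1}\}$; otherwise let $Y_2=\emptyset$. Parametrizing $Y_2$ covers it by boundedly many sets on which $\phi$ oscillates by $O(\eta^{b+1})$. Their images under $\Phi$ are pieces of type $(a,b+1)$. All these sets have bounded complexity by the Tarski–Seidenberg theorem.

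*Cells.* Cover the remaining points by $O(\eta^{-3n})$ cubes $R$ of side $\eta^3$, with centers $y_R\notin Y_1\cup Y_2$. On the tripled cube $3R$, (9) gives $|J|\asymp|J(y_R)|$. Thus, for cubes $R'\subset3R$ and functions $\psi\ge0$,

$$\int_{\Phi(R')}\omega\psi\asymp|J(y_R)|\int_{R'}e^{-2\phi/\alpha}\,\psi\circ\Phi.\tag{10}$$

If $b=k$, declare $\Phi(R)$ a *flat* cell. If $b<k$, then (9) gives $|\nabla\phi-\nabla\phi(y_R)|\le|\nabla\phi(y_R)|/2$ on $3R$. Put $\tau=\eta^3|\nabla\phi(y_R)|/\alpha$. When $\tau>1/\eta$, declare $\Phi(R)$ a *steep* cell with $\tau_l=\tau$. Otherwise, split $R$ into $\lceil1/\eta\rceil^n$ equal cubes and declare their images flat. Flat cells have $\tau_l=1$. In every case, $\operatorname{osc}_{\mathcal C_l}f\le C\alpha\tau_l$.

The recursion has depth at most $(n+3)k$, so all constants remain bounded. Altogether there are $O(\eta^{-5n})\le\alpha^{-\beta}$ cells, and the discarded volume is $O(\eta^{-n}\alpha^{n+2})\le\alpha^{n+1}$. This proves 1).

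*Proof of 2).* For a steep cell and $y\in R$, set $y_s=y-s\eta^3\nabla\phi(y_R)/|\nabla\phi(y_R)|$, which lies in $3R$ for $0\le s\le1$. Then, for almost every $y$,

$$e^{-2\phi(y)/\alpha}\le e^{-s\tau}e^{-2\phi(y_s)/\alpha},\qquad g(\Phi y)\le g(\Phi y_1)+C\int_0^1|\nabla g|(\Phi y_s)\,ds.$$

Integrate over $R$, and use (10) and $Ce^{-\tau}\le\alpha$. This proves (8) for every nonnegative Lipschitz $g$.

On a flat cell $\Phi(R')$, the weight is constant up to a bounded factor. Hence (8) follows from (10) and the $L^1$ Poincaré inequality whenever $g\circ\Phi$ vanishes on at least half of $R'$. Each flat cell therefore excludes at most one of the $N+1$ functions. ∎

The following theorem bounds how many times a boundary layer can be removed from a set. Parallel half-spaces show that order $1/\alpha$ times is possible. No smooth landscape allows substantially more.

**Theorem II.1.** *Fix $\theta\in(0,1)$ and $C_0>0$. Let $\Omega\supset A_1\supset\dots\supset A_{s+1}$ be measurable sets with*

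$$e^{-C_0/\alpha}\le\operatorname{Per}(A_i)\le C_0\,\omega(A_i\setminus A_{i+1})\qquad(1\le i\le s).$$

*Then $s\le C\alpha^{-1-\theta}$.*

*Proof.* Apply Lemma II.4 with $\beta=\theta/3$. Group the indices $i\le s$ by the value of $j=\lfloor\log\operatorname{Per}(A_i)\rfloor$. There are $O(1/\alpha)$ groups. Let $s_j$ be the size of group $j$, and let $\mathcal L_j$ index the cells that meet the band

$$\{x:\ j\le\log\omega(x)\le j+(n+3)\log(1/\alpha)\}.$$

We claim that

$$s_j\le CN\Big(1+\frac1\alpha\sum_{l\in\mathcal L_j}\frac1{\tau_l}\Big).\tag{11}$$

Put $d=\lfloor(s_j-1)/(N+1)\rfloor$; we may assume $d\ge1$. Take every $d$-th set of the group and form successive differences. This gives $N+1$ disjoint sets $S$, each with $\omega(S)\ge cde^j$ and $\operatorname{Per}(S)\le Ce^j$.

Let $S'$ be the union of the tiles more than half filled by $S$. The sets $S'$ are disjoint. The terms with $q=q'$ in the perimeter show that $\omega(S\setminus S')\le Ce^j$. The other terms show that the tiles of $S'$ touching $\Omega\setminus S'$ have total weight at most $Ce^j$. Consequently, the functions

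$$g=\min\{1,\operatorname{dist}(\cdot,\Omega\setminus S')/\alpha'\}$$

have disjoint positivity sets and satisfy $\int\omega|\nabla g|\le Ce^j/\alpha$. Select one for which (8) holds.

On each tile of $S'$, we have $g\ge1/4$ on a subcube of volume at least $c\alpha^n$, and the cells cover at least half of that subcube. Thus every union $S''$ of tiles of $S'$ satisfies

$$\omega(S'')\le\frac{Ce^j}\alpha\sum_{l:\ \mathcal C_l\cap S''\ne\emptyset}\frac1{\tau_l}+CN\alpha\,\omega(S').\tag{12}$$

Since $N\alpha\to0$, taking $S''=S'$ gives $\omega(S')\le e^j\alpha^{-2}$. As $S'$ consists of whole tiles, $\omega\le e^j\alpha^{-n-3}$ on $S'$.

Tiles containing a point with $\omega<e^j$ have total weight at most $Ce^j$. All other tiles of $S'$ lie in the band. Applying (12) to their union gives

$$cde^j-Ce^j\le\omega(S')\le Ce^j\Big(1+\frac1\alpha\sum_{l\in\mathcal L_j}\frac1{\tau_l}\Big),$$

which proves (11).

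Each $l$ belongs to at most $C(\tau_l+\log(1/\alpha))$ of the sets $\mathcal L_j$. Summing (11) yields $s\le CN^2\alpha^{-1}\log(1/\alpha)\le C\alpha^{-1-\theta}$. ∎

## III. Method and Main Results

The method is that of [1], with Gaussian perturbations.

> **Algorithm 1 (NDGD).** For $k=0,1,\dots$, each agent $i$ draws $\xi_i^k$ and sets
> $$x_i^{k+1}=\sum_{j}W_{ij}x_j^k-\alpha\big(\nabla f_i(x_i^k)+\xi_i^k\big).$$

Let $\bar\pi_\alpha$ be the law of $\bar x$ under the long-run law $\pi_\alpha$. Define probability densities on $\mathbb R^n$ by

$$\gamma_\alpha\propto e^{-2f/(\alpha\sigma^2)},\qquad\nu_\alpha\propto e^{D/\sigma^2}\gamma_\alpha.$$

**Theorem III.1.** *Let Assumptions II.1–II.4 hold, and fix $\delta\in(0,1)$. The following hold as $\alpha\to0$.*

1. *(Density.) For every $M$, uniformly on $\mathcal R_M$,*
$$\pi_\alpha(\mathbf x)=\frac{\mu_\alpha(\mathbf x)}{\int\mu_\alpha}\Big(1+O\big(\alpha^{1-\delta}+\alpha^2|\mathbf v|^3\big)\Big).$$

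2. *(Network average.)* $\ \|\bar\pi_\alpha-\nu_\alpha\|_{\rm TV}=O(\alpha^{1-\delta})$.

3. *(Limit law.) If $\gamma_\alpha\to\gamma$ weakly along a sequence of step-sizes, then along that sequence the long-run law of every agent converges weakly to $e^{D/\sigma^2}\gamma\big/\int e^{D/\sigma^2}d\gamma$.*

4. *(Odds between minimizers.) Let $x,x'$ be local minimizers of $f$ with positive definite Hessians. Let $\Pi_\alpha(x)$ be the long-run probability that all agents lie within a fixed, sufficiently small distance of $x$. Then*
$$\frac{\Pi_\alpha(x)}{\Pi_\alpha(x')}=(1+o(1))\sqrt{\frac{\det\nabla^2f(x')}{\det\nabla^2f(x)}}\;\exp\Big(\frac{2(f(x')-f(x))}{\alpha\sigma^2}+\frac{D(x)-D(x')}{\sigma^2}\Big).$$

**Remark 1.** Regard $W_{ij}$ as a conductance, and inject the current $\nabla f_i(x)$ at node $i$. At a stationary point of $f$ these currents balance, and $D(x)$ is the dissipated energy. At such a point,

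$$\sum_i|\nabla f_i(x)|^2\le D(x)\le\frac1{1-\lambda_2}\sum_i|\nabla f_i(x)|^2.$$

A minimizer shared by all the $f_i$ therefore receives the smallest possible factor. The lower bound also shows that faster mixing does not remove the effect.

**Remark 2.** Two agents can control the outcome without changing $f$. Start from $f_i=f/m$, add $\varphi\in C_c^\infty$ to $f_1$, and subtract it from $f_2$. Then $D=R_{12}|\nabla\varphi|^2$, where $R_{12}$ is their effective resistance. If the global minimizers are finite in number and non-degenerate, every strictly positive probability vector on them is the limit law for some $\varphi$.

**Remark 3.** The rate in 2) is optimal up to $\delta$. For $n=1$ and $f_i=x^2/2$, we have $D=0$. The laws $\bar\pi_\alpha$ and $\nu_\alpha$ are then centered Gaussians with variances $\alpha\sigma^2/(m(2-\alpha))$ and $\alpha\sigma^2/(2m)$. Their distance is of order $\alpha$.

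Parts 1)–3) allow degenerate saddles, singular sets of minimizers, and infinitely many critical components. For Gaussian noise, they replace the logarithmic accuracy of [10] by a vanishing relative error. They also show that the independence from the network found for annealing in [6] fails for NDGD, however small the fixed step-size.

## IV. Proof of Theorem III.1

Put $u=\log(\pi_\alpha/\mu_\alpha)$ and $U(x)=u(\mathbf 1\otimes x)$. The aim is to show that $u$ is nearly constant. Lemmas II.1 and II.3 give

$$|u|\le C_M/\alpha\ \text{ on }\mathcal R_M,\qquad u\le C(V+1/\alpha)\ \text{ everywhere}.\tag{13}$$

For $B=B(\alpha)\in[\alpha^{1/2},\alpha^{-1}]$, let $\mathsf H(B)$ be the statement that $\operatorname{osc}_{\mathcal R_M}u=O(B)$ for every fixed $M$. Associate with $B$ the number

$$\epsilon=\alpha^{3/2}\min\{B,\sqrt B\}\in[\alpha^2,\alpha].$$

Assuming $\mathsf H(B)$, we bound the variation of $u$ across the consensus subspace (Lemma IV.1) and along it (Lemma IV.2). Together, these estimates improve $B$.

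### A. Behavior of the Density across and along Consensus

The first proof uses coupling by change of measure, in the spirit of [16].

**Lemma IV.1.** *Under $\mathsf H(B)$, for every $M$, the function $U$ is $C/\alpha$-Lipschitz on $[-M,M]^n$, and*

$$|u(\mathbf x)-U(\bar x)|\le C\big(\epsilon|\mathbf v|+\alpha^2|\mathbf v|^3\big)\qquad\text{on }\mathcal R_M.\tag{14}$$

*Proof.* Fix $\mathbf y_0=\mathbf x\in\mathcal R_M$ and $T=\lceil1/\alpha\rceil$. Let $\mathbb P$ be the law of the NDGD path $\mathbf y_1,\dots,\mathbf y_{2T}$. Let $\tilde{\mathbb P}$ be the law of the time-reversed stationary chain started at $\mathbf x$, whose density is

$$\frac{\pi_\alpha(\mathbf y_{2T})}{\pi_\alpha(\mathbf x)}\prod_{k<2T}p(\mathbf y_{k+1},\mathbf y_k).$$

By the definition of $r$,

$$\Lambda:=\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=u(\mathbf y_{2T})-u(\mathbf x)+\Sigma,\qquad\Sigma:=\sum_{k<2T}r(\mathbf y_k,\mathbf y_{k+1}).\tag{15}$$

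*Moments.* Put $\mathbf z_k=(\mathbf y_{k+1}-\mathbf y_k)/\alpha$ and $S=V(\mathbf y_{2T})+\sum_k|\mathbf z_k|^2$. We claim that

$$\mathbb Ee^{cS}+\tilde{\mathbb E}e^{cS}\le e^{C/\alpha}.\tag{16}$$

Start NDGD either at $\mathbf x$ or from $\pi_\alpha$, and let $j\le2T$. Iterating (5) bounds the expectation of $\Psi(\mathbf x^j)\exp(c\sum_{k<j}\Gamma(\mathbf x^k))$ by $e^{C/\alpha}$. Also,

$$|\mathbf x^{k+1}-\mathbf x^k|^2/\alpha^2\le C\Gamma(\mathbf x^k)+2|\boldsymbol\xi^k|^2.$$

By Hölder's inequality, a small multiple of

$$V(\mathbf x^0)+V(\mathbf x^j)+\sum_{k<j}|\mathbf x^{k+1}-\mathbf x^k|^2/\alpha^2$$

has exponential moment at most $e^{C/\alpha}$. This proves the bound for $\mathbb P$.

Under $\tilde{\mathbb P}$, the path $(\mathbf y_{2T},\dots,\mathbf y_1)$ has density $p(\mathbf y_1,\mathbf x)/\pi_\alpha(\mathbf x)$ relative to a stationary path. The remaining increment satisfies

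$$|\mathbf z_0|^2\le C(1+V(\mathbf y_1))+2|\mathbf x-G(\mathbf y_1)|^2/\alpha^2.$$

The Gaussian factor $p(\mathbf y_1,\mathbf x)$ absorbs the last term, and $\pi_\alpha(\mathbf x)\ge e^{-C/\alpha}$. This proves (16).

*Entropy.* Choose $C_1$ so that $\mathcal G=\{S\le C_1/\alpha\}$ has probability at least $1-e^{-1/\alpha}$ under both laws. By Lemma II.2, $|\Sigma|\le C\alpha^2S^{3/2}$. On $\mathcal G$ we have $\mathbf y_{2T}\in\mathcal R_{\sqrt{C_1}}$, so $\mathsf H(B)$ gives $|\Lambda|\le CB$ there. Everywhere, (13) gives $\Lambda\le C(1/\alpha+S^{3/2})$. By (16) and Cauchy–Schwarz, $\tilde{\mathbb E}[\max(\Lambda,0);\mathcal G^c]\le C\alpha$.

The relative entropy $H=\tilde{\mathbb E}\Lambda$ is therefore at most $CB$. When $B\le1$, we also have

$$H=\tilde{\mathbb E}[\Lambda+e^{-\Lambda}-1]\le CB^2+C\alpha+\mathbb P(\mathcal G^c)\le CB^2.$$

In either case,

$$H\le C\epsilon^2/\alpha^3\le C/\alpha.\tag{17}$$

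*Shifting the path.* Given $|\mathbf h|\le\alpha$, set $\chi_k=\min\{1,2-k/T\}$, $\mathbf e_0=\mathbf h$, and

$$\mathbf e_{k+1}=\Big(\mathbf W-\alpha\int_0^1\nabla^2F(\mathbf y_k+s\chi_k\mathbf e_k)\,ds\Big)\mathbf e_k.$$

Then $|\mathbf e_k|\le C|\mathbf h|$ for $k\le2T$. The shift $\mathbf y_k\mapsto\mathbf y_k+\chi_k\mathbf e_k$ moves the initial point to $\mathbf x+\mathbf h$ and fixes the endpoint. It is a volume-preserving bijection on paths, because $\mathbf e_{k+1}$ depends only on $\mathbf y_0,\dots,\mathbf y_k$.

The innovations $\boldsymbol\zeta_k=(\mathbf y_{k+1}-G(\mathbf y_k))/\alpha$ are independent standard Gaussians under $\mathbb P$. The shift changes them by

$$\mathbf a_k=(\chi_{k+1}-\chi_k)\mathbf e_{k+1}/\alpha.$$

Let $\Sigma'$ be the value of $\Sigma$ on the shifted path. By (15), $e^{u(\mathbf x)}=\mathbb Ee^{u(\mathbf y_{2T})+\Sigma}$ for every initial point. Using this at $\mathbf x+\mathbf h$ and changing variables gives

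$$e^{u(\mathbf x+\mathbf h)-u(\mathbf x)}=\tilde{\mathbb E}\exp\Big(\Sigma'-\Sigma-\sum_k\mathbf a_k\cdot\boldsymbol\zeta_k-\frac12\sum_k|\mathbf a_k|^2\Big).$$

Suppose that $\sum|\mathbf a_k|^2\le\kappa^2$ on all paths. Then $\mathbb E\exp(s\sum\mathbf a_k\cdot\boldsymbol\zeta_k)\le e^{s^2\kappa^2/2}$. Jensen's inequality and the entropy inequality $s\tilde{\mathbb E}Y\le H+\log\mathbb Ee^{sY}$ give

$$u(\mathbf x)-u(\mathbf x+\mathbf h)\le\kappa\sqrt{2H}+\kappa^2/2+\tilde{\mathbb E}|\Sigma'-\Sigma|.\tag{18}$$

Furthermore, Lemma II.2 gives

$$|\Sigma'-\Sigma|\le C\alpha\sum_k(1+|\mathbf z_k|^2)(|\mathbf e_k|+|\mathbf e_{k+1}|).\tag{19}$$

For arbitrary $\mathbf h$ we may take $\kappa^2=C|\mathbf h|^2/\alpha$. Since $\tilde{\mathbb E}S\le C/\alpha$, the right side of (18) is at most $C|\mathbf h|/\alpha$. This proves the Lipschitz bound.

*Shifts in $\mathcal H$.* If $\mathbf h\in\mathcal H$, then

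$$|\mathbf e_{k+1}-\mathbf W^{k+1}\mathbf h|\le(1+C\alpha)|\mathbf e_k-\mathbf W^k\mathbf h|+C\alpha\lambda_2^k|\mathbf h|,$$

so $|\mathbf e_k|\le C(\lambda_2^k+\alpha)|\mathbf h|$. As $\mathbf a_k=0$ for $k<T$, we may now take $\kappa^2=C\alpha|\mathbf h|^2$.

To bound (19), note that $\mathbf z_k=\boldsymbol\zeta_k-\nabla Q_\alpha(\mathbf y_k)$ and $\|I-\alpha\nabla^2Q_\alpha\|\le1+C\alpha$. Hence

$$|\nabla Q_\alpha(\mathbf y_{k+1})|\le(1+C\alpha)|\nabla Q_\alpha(\mathbf y_k)|+C|\boldsymbol\zeta_k|.$$

The entropy inequality gives $\tilde{\mathbb E}|\boldsymbol\zeta_k|^2\le C(1+H)$, and therefore

$$\tilde{\mathbb E}|\mathbf z_k|^2\le C(k+1)^2(1+|\mathbf v|^2+H).$$

Use this bound for the terms of (19) containing $\lambda_2^k$, and use $\tilde{\mathbb E}S\le C/\alpha$ for the others. With (17) and $\alpha^2\le\epsilon\le\alpha$, inequality (18) becomes

$$u(\mathbf x)-u(\mathbf x+\mathbf h)\le C|\mathbf h|\big(\sqrt{\alpha H}+\alpha(1+|\mathbf v|^2+H)\big)\le C|\mathbf h|\big(\epsilon/\alpha+\alpha|\mathbf v|^2\big).$$

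Summing in both directions along the segment from $\mathbf 1\otimes\bar x$ to $\mathbf x$ proves (14). ∎

Next, we use the fact that the stationary flux out of any set equals the flux into it.

**Lemma IV.2.** *Under $\mathsf H(B)$, for every $K>0$ and $\theta\in(0,1)$,*

$$\operatorname{osc}_{[-K,K]^n}U\le C\epsilon\,\alpha^{-1-\theta}.$$

*Proof.* Let $\Omega=[-M,M]^n$, with $M\ge K+1$ to be chosen, and let $A_t=\{x\in\Omega:U(x)>t\}$. Consider levels with

$$\min_{[-K,K]^n}U+\alpha\le t\le\max_{[-K,K]^n}U-\alpha.$$

By Lemma IV.1, both $A_t$ and its complement contain a ball of radius $c\alpha^2$ centered in $[-K,K]^n$. Each therefore fills a fraction at least $c\alpha^n$ of some tile in $[-K-1,K+1]^n$. Applying (6) along a chain between these tiles, and recalling (13), we get

$$\operatorname{Per}(A_t)\ge e^{-C_K/\alpha},\qquad|t|\le C_K/\alpha,\tag{20}$$

where $C_K$ does not depend on $M$.

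Put $\mathcal J(\mathbf x,\mathbf y)=\pi_\alpha(\mathbf x)p(\mathbf x,\mathbf y)$. Stationarity implies

$$\iint_{U(\bar x)>t\ge U(\bar y)}\big(\mathcal J(\mathbf x,\mathbf y)-\mathcal J(\mathbf y,\mathbf x)\big)=0.\tag{21}$$

Let $\mathcal F$ be the part of this domain in $\mathcal R_M\times\mathcal R_M$. On $\mathcal F$, write

$$z=\frac{\bar y-\bar x}\alpha,\quad\mathbf v'=\mathbf v(\mathbf y),\quad\ell=1+|z|+|\mathbf v|+|\mathbf v'|,\quad\Delta=U(\bar x)-U(\bar y)>0.$$

Note that $\ell\le C/\alpha$. By Lemma II.2 and (14),

$$\mathcal J(\mathbf y,\mathbf x)=\mathcal J(\mathbf x,\mathbf y)e^{-\Delta+\rho},\qquad|\rho|\le C(\epsilon\ell+\alpha^2\ell^3)\le C\min\{\epsilon\ell^3,\alpha\ell^2\}.$$

Thus (21) yields

$$\iint_{\mathcal F}\mathcal J\,(1-e^{-\Delta})\le C\epsilon\iint_{\mathcal F}\mathcal J\,\ell^3e^{C\alpha\ell^2}+2\pi_\alpha(\mathcal R_M^c).\tag{22}$$

On $\mathcal F$, Lemma IV.1 gives $u(\mathbf x)=t+O(\ell)$. Since $\nabla F$ is bounded on $\mathcal R_M$, (3) gives

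$$\log\frac{\mathcal J(\mathbf x,\mathbf y)}{\alpha^{-mn}e^t\omega(\bar x)}=-\frac12\Big(\mathbf v\cdot(I-\mathbf W^2)\mathbf v+m|z|^2+|\mathbf v'-\mathbf W\mathbf v|^2\Big)+O(\ell+\alpha\ell^2).$$

The quadratic form is positive definite on $\mathbb R^n\times\mathcal H^2$, so this expression lies between $-C\ell^2$ and $C-c\ell^2$.

Let $\mathcal N$ consist of the pairs in $A_t\times(\Omega\setminus A_t)$ whose tiles coincide or touch. On the left of (22), keep only these pairs and $|\mathbf v|,|\mathbf v'|\le1$. Integrate out $\mathbf v,\mathbf v'$ on both sides, and apply (7) on the right:

$$\alpha^{-n}\iint_{\mathcal N}\omega(x)\min\{\Delta,1\}\le C\epsilon\operatorname{Per}(A_t)+\alpha^{-C}e^{-t}\pi_\alpha(\mathcal R_M^c).$$

By (4) and (20), we can fix $M$ so large that the last term is at most $\epsilon\operatorname{Per}(A_t)$.

The total weight $\alpha^{-n}\iint_{\mathcal N}\omega(x)$ is comparable to $\operatorname{Per}(A_t)$. By Markov's inequality, there is a constant $C_*$ such that pairs with $\Delta\le C_*\epsilon$ carry at least half of it. For these pairs, $t<U(x)\le t+C_*\epsilon$, and the partners of each $x$ occupy volume $O(\alpha^n)$. Therefore

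$$\operatorname{Per}(A_t)\le C\,\omega(A_t\setminus A_{t+C_*\epsilon}).$$

Theorem II.1 now applies to levels spaced $C_*\epsilon$ apart. It gives $\operatorname{osc}_{[-K,K]^n}U\le2\alpha+C\epsilon\alpha^{-1-\theta}$, and $\epsilon\ge\alpha^2$ absorbs the first term. ∎

### B. Main Proof

**Step 1: improving the oscillation.** Take $\theta=\delta/3$. Lemmas IV.1 and IV.2 show that $\mathsf H(B)$ implies $\mathsf H(\max\{\epsilon\alpha^{-1-\theta},\sqrt\alpha\})$. By (13), $\mathsf H(1/\alpha)$ holds. Three applications give the following bounds.

| $B$ | $\epsilon$ | resulting order of $\operatorname{osc}U$ |
|---|---|---|
| $\alpha^{-1}$ | $\alpha$ | $\alpha^{-\theta}$ |
| $\alpha^{-\theta}$ | $\alpha^{3/2-\theta/2}$ | $\alpha^{1/2-3\theta/2}$ |
| $\alpha^{1/2-3\theta/2}$ | $\alpha^{2-3\theta/2}$ | $\alpha^{1-5\theta/2}$ |

The last row and (14) imply that, on every $\mathcal R_M$,

$$u(\mathbf x)=u(\mathbf 0)+O\big(\alpha^{1-\delta}+\alpha^2|\mathbf v|^3\big).\tag{23}$$

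**Step 2: normalization.** Let $Z=\int\mu_\alpha$. By Lemmas II.1 and II.3, for large $M$ both $\pi_\alpha$ and $\mu_\alpha/Z$ give $\mathcal R_M^c$ mass at most $e^{-1/\alpha}$. By (3), $\int_{\mathcal R_M}|\mathbf v|^3\mu_\alpha\le CZ$. Exponentiating (23) and integrating against $\mu_\alpha$ gives $e^{u(\mathbf 0)}Z=1+O(\alpha^{1-\delta})$. This proves 1).

**Step 3: the network average.** Integrate 1) over $|\mathbf v|\le M\alpha^{-1/2}$ using (3). Up to an exponentially small truncation error, the Gaussian integral in $\mathbf w$ does not depend on $\bar x$. Hence the restriction of $\pi_\alpha$ to $\mathcal R_M$ has a marginal density on $[-M,M]^n$ proportional to

$$\nu_\alpha(x)\,e^{|\nabla f(x)|^2/(2m)}\big(1+O(\alpha^{1-\delta})\big).\tag{24}$$

Since $0\le D\le C(1+|x|^2)$, we have $\nu_\alpha\le C\gamma_\alpha$ on this cube, and $\nu_\alpha$ has exponentially small mass outside it when $M$ is large. Integration by parts gives

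$$\int|\nabla f|^2\,d\gamma_\alpha=\frac\alpha2\int\operatorname{tr}(\nabla^2f)\,d\gamma_\alpha=O(\alpha).$$

The middle factor in (24) thus changes the law by $O(\alpha)$ in total variation. This proves 2).

On $\mathcal R_M$, every agent is within $M\sqrt\alpha$ of $\bar x$. Part 3) follows from 2), continuity of $D$, and the tail bounds.

For 4), both probabilities are at least $e^{-C/\alpha}$ by Lemma II.3. Choose $M$ so that (4) is negligible compared with them. Within $\mathcal R_M$, the event defining $\Pi_\alpha(x)$ lies between the events that $\bar x$ belongs to two fixed small balls around $x$. Laplace's method applied to (24) gives the same asymptotics for both balls. Since $\nabla f(x)=\nabla f(x')=0$, the stated ratio follows. ∎

## V. Numerical Example

We evaluate the limit law in closed form for the example of [1], where

$$f_1=\tfrac14x_1^4-x_1^2-x_2^2,\qquad f_2=\tfrac14x_1^4+\tfrac12x_2^4+\tfrac32x_2^2,\qquad f_3=-x_1^2+x_2^2,$$

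$$f_4=\tfrac12x_1^4-\tfrac12x_2^2,\qquad f_5=x_1^2+\tfrac12x_2^4.$$

Here $x_1,x_2$ denote coordinates. The agents form the ring $1,3,4,2,5$, with edge weights $0.2$ and diagonal weights $0.6$. To meet Assumption II.1, modify $t^4$ smoothly and evenly for $|t|>2$, keeping its second derivative at least $48$ there and eventually constant. The global minimizers remain $x^\pm=(\pm1/\sqrt2,0)$, with equal Hessians. By symmetry, each has limiting probability $1/2$.

At $x^\pm$, the second components of the local gradients vanish, and the first components are $\pm g$, where

$$g=(-1.5,\ 0.5,\ -2,\ 1,\ 2)/\sqrt2.$$

Now add $x_1/2$ to $f_2$ and subtract it from $f_4$, which leaves $f$ unchanged. If $(I-W)\psi=g$, then (1) gives $D(x^+)-D(x^-)=2(\psi_2-\psi_4)$. For $\sigma=1$, Theorem III.1 gives the following values.

| Ring | $\sqrt2\,\psi$ | $D(x^+)-D(x^-)$ | $\lim_{\alpha\to0}\Pi_\alpha(x^+)$ |
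|---|---|---|---|
| $1,3,4,2,5$ | $(0,\,9,\,-2,\,6,\,9.5)$ | $3\sqrt2$ | $0.986$ |
| $1,3,2,4,5$ | $(0,\,5,\,-2.5,\,10,\,10)$ | $-5\sqrt2$ | $0.00085$ |

The two rows have the same local objectives and the same mixing spectrum. Exchanging the positions of two agents reverses the choice of minimizer.

## VI. Conclusion

The long-run choice made by NDGD depends on how the objective is divided among the agents and on where they sit in the network. As the step-size vanishes, this dependence is exactly the factor $e^{D/\sigma^2}$, for every smooth dissipative landscape satisfying our assumptions.

The result concerns equilibrium, which can take exponentially long to reach, and its constants are not explicit. The proof uses symmetric mixing and Gaussian noise of a common variance. The corresponding selection rules for directed networks and unequal noise levels are not determined here.

## References

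[1] L. Qin, M. Cantoni, and Y. Pu, "Second-order properties of noisy distributed gradient descent," arXiv:2303.17165, 2023. See also arXiv:2510.20246.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[4] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," arXiv:1608.05766.

[5] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," arXiv:1809.08694.

[6] B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura, "Annealing for distributed global optimization," arXiv:1903.07258; B. Swenson, A. Sridhar, and H. V. Poor, "On distributed stochastic gradient algorithms for global optimization," arXiv:1910.09587.

[7] C.-R. Hwang, "Laplace's method revisited: Weak convergence of probability measures," *Ann. Probab.*, vol. 8, 1980.

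[8] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[9] T. Zhu, F. He, K. Chen, M. Song, and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," arXiv:2306.02913.

[10] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241.

[11] B. Nectoux, "The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential," arXiv:2612.22087.

[12] N. Bou-Rabee and E. Vanden-Eijnden, "Pathwise accuracy and ergodicity of Metropolized integrators for SDEs," *Comm. Pure Appl. Math.*, vol. 63, 2010.

[13] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[14] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987; M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

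[15] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Math. J.*, vol. 133, 2006.

[16] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, vol. 130, 2006.
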